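# Patterns and Bayesian Learning: A Short Proof of a Corrected Tail-Field Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson, Kalai and Smorodinsky (1997) state that the tail field of an asymptotically mixing process gives its essentially unique learnable representation by patterns. As printed in their January 1997 draft, the theorem is false. This paper gives three counterexamples and a short proof of a corrected theorem. Mixing is required over future windows of every length. Uniqueness holds among representations whose forecasts of distant dates are learned, and the converse holds within that class. The proof rests on martingale convergence and the triangle inequality. An exact reverse mixing condition for learning the tail field is also proved.

## 1 Introduction

Someone who watches repeated tosses of an unfamiliar coin eventually forecasts as though she knew its bias. Someone who knows the bias gains nothing by watching. Jackson, Kalai and Smorodinsky (1997), henceforth JKS, ask what plays the role of the bias in a general process with finitely many outcomes per period. They call the first property *learnability* and the second *providing patterns*.

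Their answer is the tail field, and it comes in three parts. The tail field of an asymptotically mixing process is learnable (their Theorem 1). The tail field always provides patterns (Theorem 2). Under asymptotic mixing, a σ-field has both properties if and only if its asymptotic forecasts are those of the tail field (Theorem 3).

I prove a stronger form of the second statement. The first and third are false as printed, so I prove them with three corrections. For each correction, an example shows that the other two do not suffice.

**Mixing.** The printed definition compares the past with a distant window of fixed length. The proof of Lemma 7 in JKS lets that length grow after the starting date has been chosen. I therefore assume mixing over all windows. Without this change the tail field need not be learnable (Example 1).

**Learnability.** The printed definition concerns the next period, whereas the uniqueness proof uses forecasts of arbitrarily distant periods. Lemma 10 of JKS claims that learning the former implies learning the latter. It does not (Example 2), so I state uniqueness in terms of distant forecasts. No weaker requirement would do: a representation by patterns meets this one exactly when it is equivalent to the tail field.

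**The converse.** Equivalence to the tail field implies neither learnability nor patterns (Example 3). Together with either patterns or the learning of distant forecasts, it implies the other.

**Relationship to earlier work.** The tail field and the use of reversed martingales come from JKS. Their proof of Theorem 2 takes for granted that conditional distributions given the tail are tail trivial. Al-Najjar and Shmaya (2014) point out this gap in the journal version and fill it with Theorem 15 of Berti and Rigo (2007). That is the simplest treatment I know.

Berti and Rigo obtain triviality by showing, with martingales, that certain covariances vanish. My proof of Theorem 2 uses their idea and is given in full. The covariance bound is already the desired conclusion, so there is no need to pass to triviality and back.

The larger savings are in the other two parts. The mixing hypothesis forces the tail field to consist of countably many atoms, and an observer learns which atom occurred. This is the elementary case of Blackwell and Dubins (1962). Links between mixing coefficients and the structure of tail fields are classical; see Berbee (1986) and Bradley (2005). The three properties in Theorem 3 then turn out to be the three sides of one triangle. The proof needs no Egorov approximations, no lemmas from the merging literature, and no reduction of general representations to σ-fields.

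The journal version, Jackson, Kalai and Smorodinsky (1999), uses a reverse mixing hypothesis and "sufficiency for prediction," and its abstract states uniqueness without a converse. As I recall, it also uses merging that is uniform over future dates. I have not checked its exact definitions. The counterexamples therefore concern the January 1997 text only, and I claim no priority for the corrections. Section 5 treats reverse mixing for any countable families of events to be forecast.

## 2 An Overview

Let $F_1,F_2,\dots$ be finite σ-fields on $\Omega$ that generate $F$, and fix a probability $\mu$ on $F$. Put

$$H_t=\bigvee_{j\le t}F_j,\qquad F_{n,\ell}=\bigvee_{j=n+1}^{n+\ell}F_j,\qquad R_n=\bigvee_{j>n}F_j,\qquad T=\bigcap_nR_n .$$

Thus $F_{n,\ell}$ is a *window* of length $\ell$, and $T$ is the tail field. A *history* is an atom of some $H_t$. For a probability $\nu$, let $\nu_t$ denote $\nu$ conditioned on the realized atom of $H_t$. For a family of events $\mathcal A$, and for $\ell\ge1$, write

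$$\|\nu-\nu'\|_{\mathcal A}=\sup_{A\in\mathcal A}|\nu(A)-\nu'(A)|,\qquad d_\ell(\nu,\nu')=\limsup_{n\to\infty}\|\nu-\nu'\|_{F_{n,\ell}} .$$

Each $d_\ell$ is a pseudometric and is convex in each argument.

### Representations

**Definition:** A *representation* is a probability space $(\Theta,\mathcal B,\lambda)$ with a measurable family of probabilities $\mu^\theta$ on $F$ such that $\mu=\int\mu^\theta\,d\lambda$.

Write $\gamma=\mu^\theta$ for the realized component. "Almost surely" (a.s.) refers to the joint law $\lambda(d\theta)\mu^\theta(d\omega)$, whose marginal on $\Omega$ is $\mu$. The posteriors $\mu_t$ and $\gamma_t$ are defined a.s.

### Learning

**Definition:** A representation is *learnable* if $\|\mu_t-\gamma_t\|_{H_{t+1}}\to0$ a.s. It is *learnable at long range* if $d_\ell(\mu_t,\gamma_t)\to0$ a.s. for every $\ell$.

The first notion is that of JKS, based on Kalai and Lehrer (1994). The second follows from the first displayed formula in their final argument for Theorem 3.

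### Patterns

**Definition:** A probability $\nu$ *follows a pattern* if $d_\ell(\nu(\cdot|B),\nu)=0$ for every $\ell$ and every history $B$ with $\nu(B)>0$. It is *sufficient for prediction* if $\|\nu(\cdot|B)-\nu\|_{R_n}\to0$ for every such $B$. A representation *provides patterns* if $\gamma$ a.s. follows a pattern.

Patterns are defined as in JKS. Sufficiency for prediction is stronger, since $F_{n,\ell}\subset R_n$.

Section 3 introduces σ-fields and mixing, Section 4 states the main results, and Section 5 extends them. The lemma and the theorems are proved in the appendix.

## 3 Representation by σ-Fields

For a σ-field $G\subset F$, let $\mu_G^\omega$ be a regular conditional distribution of $\mu$ given $G$. The statements of JKS presuppose these distributions, and I assume that they exist for the fields under discussion. This is automatic when $\Omega$ is a product of finite sets.

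The *representation by $G$* has parameter space $(\Omega,G,\mu)$ and components $\mu_G^\theta$. Its realized component can be read off the realized path.

**Lemma 1:** In the representation by $G$, $\gamma=\mu_G^\omega$ a.s.

Write $\tau=\mu_T^\omega$. JKS replace $T$ by a countably generated field that equals it up to null sets. This changes $\tau$ only on a null set.

**Definition:** A representation is *equivalent to the tail field* if $d_\ell(\gamma,\tau)=0$ a.s. for every $\ell$.

By Lemma 1, for a σ-field $G$ this is the relation $G\sim_3F^{\rm tail}$ of JKS.

### Mixing

For finite fields, write $G_1\perp^\eta G_2$ under $\nu$ if $\sum_A|\nu(A|C)-\nu(A)|<\eta$ for all atoms $C$ of $G_2$ outside a set of measure less than $\eta$. The sum is over the atoms of $G_1$. Averaging over the atoms of $G_2$ gives

$$|\nu(A\cap C)-\nu(A)\nu(C)|\le2\eta\qquad\text{for all }A\in G_1,\ C\in G_2. \tag{1}$$

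**Definition:** A probability $\nu$ is *$\delta$-mixing* if, for each $m$ and each $\eta>\delta$, all sufficiently large $n$ satisfy $H_m\perp^\eta F_{n,m+1}$. It is *$\delta$-mixing over all windows* if, for each $m$ and each $\eta>\delta$, all sufficiently large $n$ satisfy $H_m\perp^\eta F_{n,\ell}$ simultaneously for every $\ell$.

**Definition:** The measure $\mu$ is *asymptotically mixing (over all windows)* if, for each $\delta>0$, almost surely some posterior $\mu_t$ is $\delta$-mixing (over all windows).

Without the words in parentheses, this is the printed hypothesis. One could also read JKS as asking for all large $t$. The theorems below need only some $t$, and the examples satisfy the condition for every $t$. In the examples, $\Omega=\{0,1\}^{\mathbb N}$ and $F_t$ is generated by the coordinate $X_t$.

**Example 1:** *Windows of fixed length do not suffice.* Let $\xi_0,\xi_1,\dots$ be independent fair bits. For $k\ge1$ with binary expansion $\sum_ik_i2^i$, let $Z_k=\sum_ik_i\xi_i \pmod 2$. These are the familiar pairwise independent parities. Set $X_{k^2}=Z_k$, and set $X_t=0$ at all other dates.

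If $4^j>s$, the observations up to date $s$ depend only on $\xi_0,\dots,\xi_{j-1}$. Each $Z_k$ with $k\ge2^j$ is independent of these bits. A late window of fixed length contains at most one square, so it is independent of $H_s$. Since $s$ is arbitrary, $\mu$ follows a pattern and every $\mu_t$ is $0$-mixing.

However, $\xi_i=Z_{2^j}+Z_{2^j+2^i}\pmod 2$ for every $j>i$. The tail therefore determines the path, and $\tau$ is the point mass at $\omega$. At each date $4^j$ the observer faces the fresh bit $\xi_j$, so $T$ is not learnable. The trivial field is learnable in both senses and provides patterns, yet $d_1(\mu,\tau)=1/2$. The printed Theorem 1 and both directions of the printed Theorem 3 fail.

## 4 The Tail Field

The main result is numbered as in JKS.

**Theorem 1:** If $\mu$ is asymptotically mixing over all windows, then $\|\mu_t-\tau_t\|_F\to0$ a.s. In particular, $T$ is learnable and learnable at long range.

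**Theorem 2:** For every $\mu$, the measure $\tau$ is a.s. sufficient for prediction. In particular, $T$ provides patterns.

**Theorem 3:** Suppose that $\mu$ is asymptotically mixing over all windows, or merely that $T$ is learnable at long range. For any representation, any two of the following properties imply the third:

- **(P)** it provides patterns;
- **(L)** it is learnable at long range;
- **(E)** it is equivalent to the tail field.

Uniqueness is the implication from (P) and (L) to (E). The other two implications replace the printed converse.

The next examples explain the form of Theorem 3. In both, $\mu$ consists of independent finite blocks. Hence every $\mu_t$ is $0$-mixing over all windows, and $\tau=\mu$ by Kolmogorov's zero-one law.

**Example 2:** *Learning the next outcome does not give uniqueness.* Divide time into consecutive blocks, the $k$th of length $2k^3$. Let the variables $J_k$ be independent and uniform on $\{1,\dots,2k^3\}$. The outcome at position $i$ of block $k$ is $0$ if $i<J_k$ and $1$ otherwise. Let $G$ reveal, for every $k$, which half of the block contains $J_k$. The blocks remain independent under $\gamma$, so $G$ provides patterns.

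Let $e_k\in\{k^3,2k^3\}$ be the last position of the revealed half. Then $V_k=e_k-J_k+1$ is uniform on $\{1,\dots,k^3\}$. Since $\sum_k\mu(V_k\le k)=\sum_k k^{-2}<\infty$, the Borel–Cantelli lemma gives $V_k\to\infty$ a.s.

At a position $i\le J_k$, the observer assigns probability $1/(2k^3-i+1)$ to the outcome $1$. Someone who also knows $G$ assigns either $0$ or $1/(e_k-i+1)$. All these numbers lie in $[0,1/V_k]$. At later positions in the block, both assign probability one. So $G$ is learnable.

At position $k^3$, however, $\mu$ gives the outcome $1$ probability $1/2$, while $\gamma$ gives it probability $0$ or $1$. Thus (E) fails. Moreover, $d_1(\mu_t,\gamma_t)\ge1/2$ for every $t$, contrary to Lemma 10 of JKS.

**Example 3:** *Equivalence alone gives neither property.* Let the $X_t$ be independent fair bits, and let $G$ be generated by the sums $X_1+X_{2^k}\pmod 2$ for $k\ge1$. Under $\gamma$, the coordinates at dates other than $2,4,8,\dots$ remain independent and fair, and each $X_{2^k}$ equals $X_1$ plus a known constant.

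A late window of fixed length contains at most one date $2^k$, so it is uniformly distributed under $\gamma$. Hence (E) holds. But for $1\le t<2^k$, the posterior $\gamma_t$ predicts $X_{2^k}$ with certainty, while $\gamma$ and $\mu_t$ regard it as fair. So (P), (L) and learnability all fail.

## 5 Additional Remarks

The last step in the proof of Theorem 1 applies to any field $G$ generated by a countable partition, and shows that $G$ is learnable in both senses. For such fields, under the hypothesis of Theorem 3, the "if and only if" of JKS holds as printed.

Asymptotic mixing excludes a coin with uniformly distributed bias, even under the printed definition. To see this, fix a posterior and let $c$ be the median bias under it. Consider the events that the frequency of heads exceeds $c$ in the first $m$ tosses and in a distant window of $m+1$ tosses. As $m$ grows, both approximate the event that the bias exceeds $c$, uniformly in the position of the window. Their covariance tends to $1/4$, so (1) rules out $\delta$-mixing for $\delta<1/8$.

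A reverse mixing condition covers this coin. It asks that the remote future eventually say little about the events being forecast.

**Theorem 4:** Let $\mathcal A_1,\mathcal A_2,\dots$ be countable subfamilies of $F$. The following are equivalent:

- **(a)** $\displaystyle\sup_{A\in\mathcal A_t}\limsup_n|\mu(A|H_t\vee R_n)-\mu_t(A)|\to0$ a.s.;
- **(b)** $\|\mu_t-\tau_t\|_{\mathcal A_t}\to0$ a.s.;
- **(c)** some representation whose components are a.s. sufficient for prediction satisfies $\|\mu_t-\gamma_t\|_{\mathcal A_t}\to0$ a.s.

With $\mathcal A_t=H_{t+1}$, condition (a) characterizes learnability of $T$. If (a) holds with $\mathcal A_t=\bigcup_{n\ge t}F_{n,\ell}$ for every $\ell$, then $T$ is learnable in both senses and Theorem 3 applies.

Exchangeable processes on a finite alphabet meet the latter condition. By de Finetti's theorem, $\tau$ is i.i.d. So for $A\in F_{n,\ell}$ with $n\ge t$, we have $\tau_t(A)=\tau(A)$ and $\mu_t(A)=E[\tau(A)|H_t]$. For fixed $\ell$, only finitely many random variables $\tau(A)$ occur, and martingale convergence gives (b).

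## Appendix: Proofs

Besides dominated convergence and the monotone class theorem, the proofs use two textbook facts (see Billingsley (1995)).

1. If $f$ is bounded and the σ-fields $K_n$ increase or decrease to $K$, then $E[f|K_n]\to E[f|K]$ a.s.
2. A probability space splits into at most countably many atoms and an atomless part. The atomless part can be divided into any finite number of sets of equal measure.

**Proof of Lemma 1:** Fix $A$ and let $f(\omega)=\mu_G^\omega(A)$. Since $f$ is $G$-measurable,

$$E\big[(f(\theta)-f(\omega))^2\big]=2E_\mu[f^2]-2E_\mu\big[f\,E_\mu[f|G]\big]=0 .$$

So $\mu_G^\theta$ and $\mu_G^\omega$ a.s. agree on the countable algebra $\bigcup_tH_t$, and hence on $F$. ∎

**Proof of Theorem 1:** Let $N$ be the atomless part of $(\Omega,T,\mu)$, and fix $\delta>0$. Call a history $B$ *good* if $\mu(B)>0$ and $\nu=\mu(\cdot|B)$ is $\delta$-mixing over all windows.

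Take such a $\nu$, any $m$ and any $\eta>\delta$. For some $n$, inequality (1) holds for all $A\in H_m$ and $C\in\bigcup_\ell F_{n,\ell}$. By the monotone class theorem it holds for $C\in R_n$, and so for $C\in T$. Since $m$ is arbitrary, the same theorem extends it to all $A\in F$. Taking $A=C$ and letting $\eta\downarrow\delta$ gives

$$\nu(C)(1-\nu(C))\le2\delta\qquad\text{for all }C\in T .$$

Because $\nu\le\mu/\mu(B)$, the restriction of $\nu$ to $T$ is also atomless on $N$. Choose a tail event $C\subset N$ with $\nu(C)=\nu(N)/2$. The last inequality gives $\nu(N)\le8\delta$, that is, $\mu(N\cap B)\le8\delta\mu(B)$.

The good histories that are maximal under inclusion are disjoint and cover almost all of $\Omega$. Summing over them gives $\mu(N)\le8\delta$. Hence $\mu(N)=0$.

Almost every $\omega$ therefore lies in one of countably many atoms $C$ of $(\Omega,T,\mu)$. Almost surely on $C$, we have $\tau=\mu(\cdot|C)$ and $\tau_t=\mu_t(\cdot|C)$. By martingale convergence,

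$$\|\mu_t-\tau_t\|_F\le1-\mu_t(C)\to0 . \qquad ∎$$

**Proof of Theorem 2:** Fix a history $B$, and let $g_n=\mu(B|R_n)$ and $g=\mu(B|T)$. For $A\in R_n$, conditioning first on $R_n$ gives, a.s.,

$$|\tau(A\cap B)-\tau(A)\tau(B)|=\big|E[1_A(g_n-g)\mid T]\big|\le E\big[\,|g_n-g|\mid T\big].$$

Outside one null set, this bound holds for all histories $B$, all $n$, and all $A$ in the countable algebra $\bigcup_\ell F_{n,\ell}$. At each remaining $\omega$, the monotone class theorem extends it to all $A\in R_n$. The right side does not depend on $A$, and it tends to $0$ a.s. by reversed martingale convergence and conditional dominated convergence. Divide by $\tau(B)$ whenever it is positive. ∎

**Proof of Theorem 3:** Fix $\ell$ and write $d=d_\ell$. By Theorem 1 or by hypothesis, $d(\mu_t,\tau_t)\to0$ a.s. By Theorem 2, $d(\tau_t,\tau)=0$ a.s. Hence $d(\mu_t,\tau)\to0$ a.s. I claim that the three properties amount to the following statements holding a.s. for every $\ell$:

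$$\text{(P)}\ \ d(\gamma_t,\gamma)\to0,\qquad\text{(L)}\ \ d(\gamma_t,\tau)\to0,\qquad\text{(E)}\ \ d(\gamma,\tau)=0 .$$

Any two of these imply the third by the triangle inequality.

For (E) the claim is the definition, and for (L) it follows from $d(\mu_t,\tau)\to0$. Providing patterns clearly implies the limit in (P). Conversely, assume that limit, and let $B$ be an atom of $H_s$ with $\gamma(B)>0$. For $t\ge s$, the measure $\gamma(\cdot|B)$ is a finite weighted average of the posteriors $\gamma_t$ on $B$. By convexity and dominated convergence, for $\lambda$-a.e. $\theta$,

$$\gamma(B)\,d\big(\gamma(\cdot|B),\gamma\big)\le\int_B d(\gamma_t,\gamma)\,\gamma(d\omega)\to0 .$$

So $\gamma$ follows a pattern. ∎

**Proof of Theorem 4:** Let $P$ be the joint law of $(\theta,\omega)$. For any σ-field $K$ and any atom $B$ of $H_t$, Bayes' rule says that

$$P(A|H_t\vee K)=\frac{P(A\cap B|K)}{P(B|K)}\qquad\text{a.s. on }B, \tag{2}$$

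and the denominator is a.s. positive on $B$. Applying (2) to $R_n$ and to $T$, and using reversed martingale convergence, we obtain

$$\mu(A|H_t\vee R_n)\to\tau_t(A)=\mu(A|H_t\vee T)\qquad\text{a.s.}$$

Since $\mathcal A_t$ is countable, the quantities in (a) and (b) are a.s. equal. Theorem 2 and Lemma 1 show that (b) implies (c).

Assume (c). Under $\gamma$, each $C\in T$ is independent of every history, and hence of itself. Thus $\gamma(C)\in\{0,1\}$ and $1_C(\omega)=\gamma(C)$ a.s. It follows that $T\subset\sigma(\theta)$ up to null sets. By (2), $\gamma_t(A)=P(A|H_t\vee\sigma(\theta))$, and therefore $\tau_t(A)=E[\gamma_t(A)|H_t\vee T]$.

The final step is that of Blackwell and Dubins (1962). Put $D_k=\sup_{s\ge k}\|\mu_s-\gamma_s\|_{\mathcal A_s}$. For $t\ge k$,

$$\|\mu_t-\tau_t\|_{\mathcal A_t}\le E[D_k|H_t\vee T]\qquad\text{a.s.}$$

As $t\to\infty$, the right side tends to $E[D_k|F]$. As $k\to\infty$, this tends to $0$ a.s. by dominated convergence, which proves (b). ∎
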